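# The Price of Approximate State Abstraction in PAC Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An approximate state abstraction merges states whose optimal action values differ by at most $\varepsilon$. Abel (2020) bounds the loss of planning with one by $2\varepsilon/(1-\gamma)^2$. He also shows that R-Max loses its PAC-MDP guarantee when it sees only abstract states, and asks whether Delayed $Q$-learning, or some other framework, can keep the guarantee.

I determine how far these results can be improved. The best accuracy at which any agent can be PAC-MDP through such an abstraction is exactly
$$\frac{(2-\gamma)\,\varepsilon}{(1-\gamma)^2}.$$
Below this threshold, every agent can be forced to make mistakes forever. Above it, an efficient algorithm makes polynomially many mistakes, regardless of the number of ground states. I also find the optimal long-run frequency of losses above $\lambda\varepsilon/(1-\gamma)$: it is $e^{-(1+o(1))\lambda}$ for $1\ll\lambda\ll 1/(1-\gamma)$. Finally, Delayed $Q$-learning is not PAC-MDP through an abstraction, even when $\varepsilon=0$.

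## 1 Introduction

Picture a courier whose map shows districts but no streets. The map is a good one: each direction of travel is about equally promising from every corner of a given district. Someone who knew the streets could write one instruction per district, and the instructions would work well from every corner of the city. The courier has to find them by trial and error, never knowing more than the current district. After enough deliveries, will the courier also do well from every corner they visit?

This is the position of a reinforcement learning (RL) agent that observes its environment through a state abstraction. In *A Theory of Abstraction in Reinforcement Learning*, Abel [1] proves that an approximate $Q^*$ abstraction supports planning with loss at most $2\varepsilon/(1-\gamma)^2$ (his Theorem 3.1). He then shows that R-Max can make unboundedly many mistakes through such an abstraction (his Theorem 4.6). That failure belongs to one algorithm, which leaves a broader question:

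> *At what accuracy can any agent be PAC-MDP when it sees only abstract states?*

There is reason to hope for accuracy of order $\varepsilon/(1-\gamma)$. An abstract policy that good always exists, and known algorithms reach this order on average. I show that no agent can reach it in the PAC-MDP sense. The second factor of $1/(1-\gamma)$ is the price of information that the abstraction withholds.

### 1.1 Contributions

Let $H=1/(1-\gamma)$. The table gives the optimal worst-case loss under four requirements, when the number of actions is unrestricted.

| Requirement | Optimal loss |
|---|---|
| Represent a policy that is good in every state | $\varepsilon H$ |
| Learn to do well on average over time | $\varepsilon H$ |
| Learn to do well on all but an $e^{-\lambda}$ fraction of steps, $1\ll\lambda\ll H$ | $(1+o(1))\,\lambda\,\varepsilon H$ |
| Learn to do well on all but finitely many steps | $(H+1)\,\varepsilon H$ |

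The orders in the first two rows are familiar. The last row is the main result (Theorems 3.1 and 4.1), and the third follows from Theorems 5.1 and 5.2. Theorem 6.1 answers Abel's question about Delayed $Q$-learning.

## 2 Background

### 2.1 Reinforcement Learning with State Abstraction

I consider finite MDPs with state set $\mathcal S$, actions $\{1,\dots,A\}$, discount $\gamma\in(0,1)$, and possibly random rewards in $[0,1]$. The identity $1+\gamma H=H$ is used throughout.

**Definition 2.1.** A map $\phi$ from $\mathcal S$ onto $\mathcal S_\phi$ is an **$\varepsilon$-abstraction** if
$$\phi(s)=\phi(s')\implies |Q^*(s,a)-Q^*(s',a)|\le\varepsilon\quad\text{for all }a.$$

This is the type $\phi_{Q^*_\varepsilon}$ of [1]. Write $n=|\mathcal S_\phi|$ and $x_t=\phi(s_t)$.

**Definition 2.2.** A **learner** maps each observed history $(x_0,a_0,r_0,\dots,x_t)$ to a distribution over actions.

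Let $\mathcal F_t$ be generated by the ground history $(s_0,a_0,r_0,\dots,s_t)$. As in the sample complexity of exploration [1, 9], the learner is evaluated at the state it actually occupies.

**Definition 2.3.** The **loss** at time $t$ is
$$\ell_t=V^*(s_t)-\mathbb E\Big[\sum_{j\ge0}\gamma^jr_{t+j}\,\Big|\,\mathcal F_t\Big].$$
Step $t$ is a **$\tau$-mistake** if $\ell_t>\tau$. Let $N_T(\tau)$ count the $\tau$-mistakes before time $T$. The **$\tau$-mistake rate** is $\limsup_T\mathbb E[N_T(\tau)]/T$.

A PAC-MDP guarantee at accuracy $\tau$ bounds the total number of $\tau$-mistakes with probability $1-\delta$. By Fatou's lemma, a mistake rate of $c_0$ implies infinitely many mistakes with probability at least $c_0$. It therefore rules out every such bound for $\delta<c_0$.

Define the gap $g(s,a)=V^*(s)-Q^*(s,a)$, and put
$$g_t=g(s_t,a_t)\in[0,H],\qquad Z_t=\sum_{j\ge0}\gamma^jg_{t+j}\in[0,H^2].$$
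Telescoping the Bellman equation gives
$$\ell_t=\mathbb E[Z_t\mid\mathcal F_t].\tag{1}$$

For an $\varepsilon$-abstraction, let $q(x,a)=\min_{s:\phi(s)=x}Q^*(s,a)$ and $v(x)=\max_aq(x,a)$. Whenever $\phi(s)=x$,
$$q(x,a)\le Q^*(s,a)\le q(x,a)+\varepsilon,\qquad v(x)\le V^*(s)\le v(x)+\varepsilon.\tag{2}$$
The abstract policy that is greedy for $q$ thus has gap at most $\varepsilon$ everywhere. Its loss is at most $\varepsilon H$ from every ground state.

### 2.2 Prior Work

**Value Preservation.** Li, Walsh and Littman [11] classify exact abstractions. Bounds of order $\varepsilon H^2$ for approximate ones appear in [1, 7, 17]. Van Roy [17] shows that this order is attained by approximate value iteration with poorly chosen state weights. His examples concern a particular method, and do not limit other learners.

**Learning on Average.** Van Roy [17] and Russo [12] remove one factor of $H$ by weighting states according to the policy being run. Dong, Van Roy and Zhou [3, 4] give regret bounds in which the abstraction costs $O(\varepsilon)$ per step. These guarantees average over states or over time.

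**Mistake Bounds.** Li [10] analyzes Delayed $Q$-learning [14] with an abstraction. Abel [1] points out that this analysis concerns interaction with the abstract MDP, and leaves interaction with the ground MDP open. Taïga, Courville and Bellemare [16] and Starre et al. [13] study exploration when merged states have similar rewards and transitions. Definition 2.1 does not require this.

**Borrowed Ideas.** Instances that are indistinguishable after aliasing are a standard source of lower bounds. The closest use I know is by Amortila, Jiang and Szepesvári [2], for off-policy evaluation. The algorithm below combines the optimistic, test-triggered updates of [14] with eligibility traces [15]. Testing errors against a class of weightings follows work on average Bellman errors [8] and multicalibration [6]. The proof of Theorem 5.2 adapts the stopping-time argument behind the John–Nirenberg inequality [5].

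To my knowledge, neither a lower bound of order $\varepsilon H^2$ for all learners nor the optimal mistake rate was previously known.

## 3 The Limit of Learning Through an Abstraction

Let
$$\tau^*=(H+1)\,\varepsilon H=\frac{(2-\gamma)\varepsilon}{(1-\gamma)^2},\qquad \kappa=1-\frac1A.$$

**Theorem 3.1 (Main Result).** *Let $A\ge2$, $0<\varepsilon\le1/(H+2)$, and*
$$\tau<\kappa\,(\kappa\gamma H+2)\,\varepsilon H.$$
*There are a constant $c_0>0$ and a finite family of finite MDPs, sharing $A$ actions and an $\varepsilon$-abstraction, such that every learner has $\tau$-mistake rate at least $c_0$ in some member of the family.*

The bound on $\tau$ is at least $\tau^*/4$ for two actions, and it tends to $\tau^*$ as $A$ grows. The learner may know the family and use unlimited computation. The restriction on $\varepsilon$ is mild, since $\tau^*$ reaches the trivial bound $H$ at $\varepsilon=1/(H+1)$.

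The proof has two ingredients. The first hides a difference of nearly $\varepsilon H$ between two actions. The second makes the learner pay that difference on many consecutive steps.

### 3.1 Marked and Plain Rooms

A **room** $z$ is an abstract state with parameters $c$, $\varepsilon_0$ and $\rho$. Its ground states are pairs $(z,k)$, where the key $k\in\{1,\dots,A\}$ is drawn uniformly and independently at every step. After each action, the agent leaves the room with probability $\rho$. There are two kinds of room.

- In a **marked** room, action $k$ pays $c$ and every other action pays $c-\varepsilon_0$.
- In a **plain** room, the key is ignored. Every action pays $c$ with probability $1/A$, and $c-\varepsilon_0$ otherwise.

Put
$$V_0=cH,\qquad W=\frac{\gamma\kappa\varepsilon_0}{1-\gamma+\gamma\rho}\le\gamma\varepsilon_0H.$$

**Lemma 3.1.** *Marked and plain rooms produce the same distribution of observations. If the states reached on leaving are assigned value $V_0$, then the Bellman optimality equation inside the room is solved by*
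$$Q((z,k),a)=\begin{cases}V_0-\varepsilon_0\mathbf 1\{a\ne k\}&\text{in a marked room},\\ V_0-W/\gamma&\text{in a plain room}.\end{cases}$$

***Proof of Lemma 3.1.*** The current key is independent of the observed history, so the learner matches it with probability $1/A$. This proves the first claim.

In a marked room, the best action earns $c+\gamma V_0=V_0$, and the others earn $\varepsilon_0$ less. In a plain room, the mean reward is $c-\kappa\varepsilon_0$. The shortfall $d$ from $V_0$ therefore solves $d=\kappa\varepsilon_0+\gamma(1-\rho)d$, which gives $d=W/\gamma$. ∎

An action leading to a marked room is thus worth $W$ more than one leading to a plain room. No amount of experience tells the learner which is which.

### 3.2 Analysis

***Proof of Theorem 3.1.*** Let $\Delta=W+2\varepsilon_0$. Choose $\varepsilon_0\in(0,\varepsilon)$ close to $\varepsilon$, a small $\rho>0$, and a large integer $L$, so that
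$$\kappa\Delta(1-\gamma^L)H>\tau.\tag{3}$$
This is possible because the left side tends to $\kappa(\kappa\gamma H+2)\varepsilon H$. Set
$$c=1-\varepsilon_0,\qquad R_j=c+(1-\gamma)\varepsilon_0\quad(j<L),\qquad R_L=c+\varepsilon_0.$$
All rewards below lie in $[0,1]$, since $R_j-\Delta\ge1-\varepsilon_0(H+1+\gamma)\ge0$ and $c-\varepsilon_0\ge0$. A small $p\in(0,1/2)$ will be chosen last.

**The observed process.** The abstract states are junctions $b_1,\dots,b_L$ and rooms $z_{j,a}$, one for each junction and action. The agent starts at $b_1$, and every room exits to $b_1$. To *advance* from $b_j$ means to move to $b_{j+1}$, or to $b_1$ if $j=L$.

Action $a$ at $b_j$ has three outcomes:

- with probability $p$, the agent advances with reward $R_j$;
- with probability $p$, it advances with reward $R_j-\Delta$;
- with probability $1-2p$, it enters $z_{j,a}$ with reward $c$.

**The ground MDPs.** There is one MDP $M_\theta$ for each $\theta\in\{1,\dots,A\}^L$. Room $z_{j,a}$ is marked if $a=\theta_j$, and plain otherwise.

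At time $0$, and on each arrival at $b_1$, toss $L$ fresh independent coins with heads probability $p$. Coin $j$ governs action $a$ at $b_j$ as follows.

- On heads, the agent advances with reward $R_j-\Delta\mathbf 1\{a\ne\theta_j\}$.
- On tails, with probability $p/(1-p)$ it advances with the other of the two rewards $R_j$ and $R_j-\Delta$. Otherwise it enters $z_{j,a}$ with reward $c$.

Coin $j$ is independent of everything observed before it is used. Hence the three outcomes have the stated probabilities for every $\theta$. Together with Lemma 3.1, this shows that *the law of the observed history does not depend on $\theta$*.

The ground state at $b_j$ records which of three cases holds.

| Ground state | Meaning | Conditional probability that coin $j$ is heads |
|---|---|---|
| $\mathsf T_j$ | All $L$ coins are heads | $1$ |
| $\mathsf P_j$ | The coins before $j$ are heads, but not all $L$ are | $\dfrac{p-p^{L-j+1}}{1-p^{L-j+1}}\le p$ |
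| $\mathsf N_j$, for $j\ge2$ | Some coin before $j$ is tails | $p$ |

For $j<L$, advancing takes $\mathsf T_j$ to $\mathsf T_{j+1}$ and $\mathsf N_j$ to $\mathsf N_{j+1}$. It takes $\mathsf P_j$ to $\mathsf P_{j+1}$ on heads, and to $\mathsf N_{j+1}$ on tails. An arrival at $b_1$ lands in $\mathsf T_1$ with probability $p^L$, and in $\mathsf P_1$ otherwise. These rules define a finite MDP.

**The abstraction is valid.** Let $p\to0$ with the state space fixed. In the limiting MDP, $\mathsf P_j$ and $\mathsf N_j$ always lead to a room, and every arrival at $b_1$ lands in $\mathsf P_1$. Its Bellman optimality equation is solved by the values of Lemma 3.1 together with the following.

| | $a=\theta_j$ | $a\ne\theta_j$ |
|---|---|---|
| $Q^*(\mathsf P_j,a)=Q^*(\mathsf N_j,a)$ | $V_0$ | $V_0-W$ |
| $Q^*(\mathsf T_j,a)$ | $V_0+\varepsilon_0$ | $V_0-W-\varepsilon_0$ |

The first row follows from $c+\gamma V_0=V_0$. The second follows from $\Delta=W+2\varepsilon_0$ and
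$$R_L+\gamma V_0=V_0+\varepsilon_0,\qquad R_j+\gamma(V_0+\varepsilon_0)=V_0+\varepsilon_0\quad(j<L).$$

In the limit, merged states thus have action values within $\varepsilon_0$ of each other. The function $Q^*$ is continuous in the mean rewards and transition probabilities, and $\varepsilon_0<\varepsilon$. We can therefore fix $p>0$ so that $\phi$ is an $\varepsilon$-abstraction of every $M_\theta$.

Transitions from $\mathsf T_j$ do not depend on the action. So for this $p$ we still have, exactly,
$$g(\mathsf T_j,a)=\Delta\,\mathbf 1\{a\ne\theta_j\}.$$

**Mistakes recur.** Fix a learner and an observed history $o$ that ends at $b_1$ at time $t$. If $s_t=\mathsf T_1$, the agent will pass through $\mathsf T_1,\dots,\mathsf T_L$. Its loss is then a function of $\theta$ and $o$, and by (1) it is at least
$$\Delta\sum_{j=1}^L\gamma^{j-1}\,\mathbb P_\theta\big(a_{t+j-1}\ne\theta_j\mid o,\ s_t=\mathsf T_1\big).$$

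Along this path, the law of $a_{t+j-1}$ depends on $\theta$ only through $\theta_1,\dots,\theta_{j-1}$. Averaged over a uniform $\theta$, each probability in the sum therefore equals $\kappa$. By (3), for every $o$ there is some $\theta$ under which this loss exceeds $\tau$.

In every $M_\theta$, the history $o$ has the same probability, and $s_t=\mathsf T_1$ has conditional probability $p^L$. Thus
$$\sum_\theta\mathbb E_\theta[N_T(\tau)]\ \ge\ p^L\,\mathbb E\big[\#\{t<T:x_t=b_1\}\big].$$
If all rooms are lumped together, the observed states form a finite irreducible Markov chain that does not depend on the actions. Let $\pi_1>0$ be its stationary probability of $b_1$. Then some $M_\theta$ has mistake rate at least $c_0=p^L\pi_1/A^L$. ∎

In this construction, the observed process is itself an ordinary MDP on the abstract states. The learner could be handed that MDP at the outset, and would still make the same mistakes.

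## 4 Reaching the Limit

I next show that Theorem 3.1 has the right constant for every $\gamma$.

**Theorem 4.1.** *For $\eta,\delta\in(0,1)$, there is a learner with the following guarantee in every finite MDP with an $\varepsilon$-abstraction onto $n$ states. With probability at least $1-\delta$, it makes at most*
$$\widetilde O\big(n^3AH^{12}/\eta^4\big)$$
*$(\tau^*+\eta)$-mistakes in total. It uses $O(n^2+nA)$ memory and arithmetic operations per step, and it does not need to know $\varepsilon$.*

Here $\widetilde O$ hides logarithms of $n$, $A$, $H$, $1/\eta$ and $1/\delta$. I have not optimized the polynomial.

### 4.1 Audited $Q$-Learning

A **weight rule** $w$ assigns a number $w_t\in[0,1]$ to the observed history up to and including $a_t$. The algorithm takes a finite set $\mathcal W$ of weight rules and a step size $\alpha\in(0,1/2)$. Put
$$J=\Big\lfloor\frac{nAH}\alpha\Big\rfloor+1,\qquad B=\frac{H^2}{8\alpha}\ln\frac{2J(n+1)|\mathcal W|}{\delta}.$$

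**Algorithm 4.1 (Audited $Q$-Learning).** Initialize $U(x,a)=H$, and write $U(x)=\max_aU(x,a)$. Keep a trace $e^w$ for each rule $w$, and a total $D^{w,x}$ for each rule and abstract state, all initially zero. At time $t$:

1. Play $a_t=\arg\max_aU(x_t,a)$, breaking ties in a fixed order.
2. Compute $d_t=U(x_t)-r_t-\gamma U(x_{t+1})$.
3. For every $w$, set $e^w\leftarrow\gamma e^w+(1-\gamma)w_t$. Then add $e^w(d_t-2\alpha)$ to $D^{w,x_t}$.
4. If some $D^{w,x_t}$ exceeds $B$, decrease $U(x_t,a_t)$ by $\alpha$, and reset all traces and totals to zero.

An **epoch** is a maximal run of steps played with the same table $U$. Let $e^w_t\in[0,1]$ denote the trace computed in step 3. The learner is deterministic, so $a_t$, $w_t$ and $e^w_t$ are $\mathcal F_t$-measurable.

An update requires $d_t>2\alpha$. As long as $U\ge0$, this forces $U(x_t,a_t)>2\alpha$. So $U$ always stays in $[0,H]$, and there are at most $J$ epochs. Also, no total ever exceeds $B+H$.

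### 4.2 Analysis

**Lemma 4.1.** *Fix a filtration $(\mathcal G_t)$. Let $\beta_t\in[0,1]$ be $\mathcal G_t$-measurable and let $\xi_t$ be $\mathcal G_{t+1}$-measurable. Suppose that, given $\mathcal G_t$, the variable $\xi_t$ has mean zero and lies in an interval of length $H$. Then*
$$\mathbb P\Big(\exists T:\sum_{t<T}\beta_t(\xi_t-\alpha)>B\Big)\le e^{-8\alpha B/H^2}.$$

***Proof of Lemma 4.1.*** Let $\omega=8\alpha/H^2$. Hoeffding's lemma gives
$$\mathbb E[e^{\omega\beta_t\xi_t}\mid\mathcal G_t]\le e^{\omega^2\beta_t^2H^2/8}\le e^{\omega\alpha\beta_t}.$$
So $\exp\big(\omega\sum_{t<T}\beta_t(\xi_t-\alpha)\big)$ is a nonnegative supermartingale starting at $1$. Ville's maximal inequality completes the proof. ∎

The next lemma gives the two properties of the algorithm that the later proofs use. Put
$$B_1=H\big(n(B+H)+B+2H^2\big).$$

**Lemma 4.2.** *With probability at least $1-\delta/2$, both statements below hold in every epoch.*

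*(i) $U(x,a)\ge q(x,a)-\gamma\varepsilon H$ for all $x$ and $a$. Consequently, $U(\phi(s))\ge V^*(s)-\varepsilon H$ for all $s$.*

*(ii) Let $\Lambda_t=U(x_t)-V^*(s_t)+Z_t$, where $U$ is the table of this epoch. For every $w\in\mathcal W$ and every finite initial segment $I$ of the epoch,*
$$\sum_{t\in I}w_t\Lambda_t\le3\alpha H\sum_{t\in I}w_t+B_1.$$

***Proof of Lemma 4.2.*** Let $\zeta_t=r_t+\gamma V^*(s_{t+1})-Q^*(s_t,a_t)$, which has conditional mean zero. Apply Lemma 4.1, including the indicator of the epoch in $\beta_t$. A union bound over $J(n+1)|\mathcal W|$ events shows that, with probability at least $1-\delta/2$, all $w$, $x$ and $I$ satisfy
$$\sum_{t\in I:\,x_t=x}e^w_t\big(d_t-\mathbb E[d_t\mid\mathcal F_t]-\alpha\big)\le B,\qquad \sum_{t\in I}e^w_t(\zeta_t-\alpha)\le B.\tag{4}$$
Assume (4) from now on.

*(i)* The second inequality follows from the first and (2). The first holds initially. Suppose it holds in some epoch. Then throughout that epoch,
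$$\mathbb E[r_t+\gamma U(x_{t+1})\mid\mathcal F_t]\ge Q^*(s_t,a_t)-\gamma\varepsilon H\ge q(x_t,a_t)-\gamma\varepsilon H.$$
Let $a$ be the greedy action at $x$, and suppose $U(x,a)<q(x,a)-\gamma\varepsilon H+\alpha$. Then $\mathbb E[d_t\mid\mathcal F_t]<\alpha$ at every visit to $x$. By (4), every $D^{w,x}$ stays at most $B$, so this entry is not updated. Hence only entries with slack at least $\alpha$ are decreased, and (i) holds in the next epoch.

*(ii)* Write $I=[t_0,T)$. Sum the bounds $D^{w,x}\le B+H$ over $x$, and add the second inequality in (4):
$$\sum_{t\in I}e^w_t(d_t+\zeta_t)\le3\alpha\sum_{t\in I}e^w_t+n(B+H)+B.\tag{5}$$
Since $Z_t=g_t+\gamma Z_{t+1}$, we have $d_t+\zeta_t=\Lambda_t-\gamma\Lambda_{t+1}$. Here $\Lambda_T$ is also computed with this epoch's table. Substituting $e^w_t=(1-\gamma)\sum_{u=t_0}^t\gamma^{t-u}w_u$ and telescoping turns the left side of (5) into
$$(1-\gamma)\sum_{u\in I}w_u\big(\Lambda_u-\gamma^{T-u}\Lambda_T\big)\ \ge\ (1-\gamma)\sum_{u\in I}w_u\Lambda_u-2H^2,$$
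where I used $\Lambda_T\le2H^2$. Finally, $\sum_Ie^w_t\le\sum_Iw_t$. Multiplying by $H$ proves (ii). ∎

By (i), $Z_t\le\Lambda_t+\varepsilon H$. Summing (ii) over the epochs shows that, on the event of Lemma 4.2,
$$\sum_{t<T}w_tZ_t\le(\varepsilon+3\alpha)H\sum_{t<T}w_t+JB_1\qquad\text{for all }T\text{ and all }w\in\mathcal W.\tag{6}$$
The constant rule $w_t=1$ gives an average loss arbitrarily close to $\varepsilon H$. In the other direction, a single marked room with $\rho=0$ and $\varepsilon_0=\varepsilon$ forces expected loss $\kappa\varepsilon H$ on every learner. This accounts for the first two rows of the table in Section 1.1.

***Proof of Theorem 4.1.*** Run Algorithm 4.1 with $\alpha=\eta/(8H^2)$ and the $n$ rules $w_t=\mathbf 1\{x_t=x\}$. Call step $t$ **bad** if
$$g_t>\varepsilon(H+1)+4\alpha H.$$

**Few steps are bad.** Work on the event of Lemma 4.2. Suppose an epoch contains a bad step at $x$, and let $a$ be the epoch's action at $x$. By (2),
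$$v(x)-q(x,a)>\varepsilon H+4\alpha H.$$
At every visit $u$ to $x$ in this epoch, the bound $Z_u\ge g_u$, part (i) and (2) give
$$\Lambda_u\ge U(x)-Q^*(s_u,a)\ge v(x)-\gamma\varepsilon H-q(x,a)-\varepsilon>4\alpha H.$$
By part (ii), the epoch contains at most $B_1/(\alpha H)$ visits to $x$. The total number of bad steps is therefore at most
$$N_{\rm bad}=JnB_1/(\alpha H).$$

**Mistakes lead to bad steps.** Let $L=\lceil H\ln(1/(2\alpha))\rceil$, so that $\gamma^L\le2\alpha$. If $[t,t+L)$ contains no bad step, then $Z_t\le\tau^*+6\alpha H^2$. Since always $Z_t\le H^2$, equation (1) gives
$$\ell_t\le\tau^*+6\alpha H^2+H^2\,\mathbb P\big([t,t+L)\text{ contains a bad step}\mid\mathcal F_t\big).$$
At a $(\tau^*+\eta)$-mistake, this conditional probability must exceed $2\alpha$.

Let $\sigma_1$ be the first such mistake, and let $\sigma_{k+1}$ be the first one at or after $\sigma_k+L$. These are stopping times. The windows $[\sigma_k,\sigma_k+L)$ are disjoint and contain all the mistakes.

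Let $I_k$ indicate that the $k$th window exists and contains a bad step. Apply Lemma 4.1 with
$$\mathcal G_k=\mathcal F_{\sigma_k},\qquad\beta_k=\mathbf 1\{\sigma_k<\infty\},\qquad\xi_k=\mathbb E[I_k\mid\mathcal G_k]-I_k.$$
Except with probability $\delta/2$, every $m$ with $\sigma_m<\infty$ satisfies $\alpha m\le\sum_{k\le m}I_k+B$.

With probability at least $1-\delta$, there are therefore at most $L(N_{\rm bad}+B)/\alpha$ mistakes. Substituting the parameters gives the stated bound. ∎

So a PAC-MDP guarantee is available at Abel's accuracy $2\varepsilon/(1-\gamma)^2$. The leading constant can be lowered from $2$ to $2-\gamma$, and no further.

## 5 The Frequency of Mistakes

The mistakes forced by Theorem 3.1 are persistent but very rare. I now ask how often a learner must suffer a loss between $\varepsilon H$ and $\tau^*$.

**Theorem 5.1.** *Let $\lambda\ge1$ and $K\ge10$ satisfy $\lambda K^2\le H$. Let $A\ge4H$ and $0<\varepsilon\le1/H$. There are $A$ finite MDPs, sharing an $\varepsilon$-abstraction onto $A+1$ states, such that every learner has $\lambda\varepsilon H$-mistake rate at least*
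$$\frac{e^{-\lambda(1+16/K)}}{6\lambda K^2}$$
*in one of them.*

***Proof of Theorem 5.1.*** Set
$$L=\lceil H/K\rceil,\qquad\rho=\frac1{KH},\qquad u=\frac{\lambda(1+11/K)}L,\qquad p=1-u.$$
Then $u\le2.1\lambda K/H\le2.1/K$. Use rooms with $\varepsilon_0=\varepsilon$ and $c=1-pW$. All rewards below lie in $[0,1]$, because $W+\varepsilon\le\varepsilon H\le1$.

**The observed process.** There is one junction $b$, where the agent starts. For each action $a$ there is a room $z_a$, which exits to $b$. Action $a$ at $b$ stays at $b$ with probability $p$, paying $1-W$. Otherwise it enters $z_a$, paying $1$.

**The ground MDPs.** In $M_i$, only $z_i$ is marked. A ground state at $b$ is a queue of $L$ coins, each heads with probability $p$. The coins are drawn independently at the start and whenever the agent comes in from a room.

An action $a\ne i$ stays at $b$ exactly when the first coin is heads. Action $i$ uses a fresh coin instead. Whenever the agent stays, the first coin of the queue is discarded and a fresh one is appended.

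Given the observed history, the queue always consists of independent coins with heads probability $p$. The observed process is therefore the same in every $M_i$.

**The abstraction is valid.** Assign value $V_0$ to every ground state at $b$, and use Lemma 3.1 in the rooms. An action $a\ne i$ is worth
$$1-W+\gamma V_0=V_0-uW$$
whether it stays or leaves. Action $i$ is worth $1-pW+\gamma V_0=V_0$. These values solve the Bellman optimality equation and do not depend on the queue. Hence $\phi$ is an $\varepsilon$-abstraction, and each $a\ne i$ has gap $uW$ at $b$.

**Mistakes recur.** Fix an observed history ending at $b$. Let $\widetilde{\mathcal A}$ be the random set of actions that the learner would play in the next $L$ steps if it stayed at $b$ each time. Its law does not depend on $i$, and $|\widetilde{\mathcal A}|\le L$. So at least half of the indices $i$ satisfy
$$\mathbb P(i\in\widetilde{\mathcal A})\le2L/A\le1/K.$$

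For such an $i$, suppose the queue in $M_i$ is all heads. The agent then stays at $b$ for $L$ steps unless it plays $i$. We have $W\ge(1-1/K)^3\varepsilon H$ and $\gamma^{L-1}\ge1-1/K$. By (1), the loss is at least
$$(1-1/K)\,uW\,L\gamma^{L-1}\ \ge\ (1-5/K)(1+11/K)\,\lambda\varepsilon H\ >\ \lambda\varepsilon H.$$

The queue is all heads with conditional probability
$$p^L\ge e^{-Lu(1+u)}\ge e^{-\lambda(1+16/K)}.$$
The long-run fraction of time spent at $b$ is $\rho/(\rho+u)\ge1/(3\lambda K^2)$. Averaging over $i$ costs a further factor of $1/2$, and gives the claim. ∎

For $10\le\lambda\le H^{1/3}$, the choice $K=\lambda$ gives a mistake rate of $\Omega(\lambda^{-3}e^{-\lambda})$. The next theorem matches this exponent.

**Theorem 5.2.** *For each $\eta\in(0,1)$, there is a learner such that, in every finite MDP with an $\varepsilon$-abstraction onto $n$ states, and for all $\lambda\ge3$ and all $T$,*
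$$\mathbb E\big[N_T\big(\lambda(\varepsilon H+\eta)\big)\big]\le(e^{3-\lambda}+\eta)\,T+\operatorname{poly}(n,A,H,1/\eta).$$

The idea is to audit the moments at which the accumulated gaps cross a given level. Inequality (6) says that, on average, only about $\varepsilon H$ more is lost after such a moment. This forces an exponential tail.

***Proof of Theorem 5.2.*** Set
$$\alpha=\frac\eta{4H},\qquad h=\alpha H,\qquad\delta=\frac{\eta^2}{H^2},\qquad L=\lceil H\ln(H^2/h)\rceil.$$
For the analysis, put $\mu=\varepsilon H+3h$ and $\nu=\mu+h=\varepsilon H+\eta$.

**The weight rules.** Consider every function $f$ from abstract state-action pairs to multiples of $\alpha$ in $[0,H]$, and every multiple $y$ of $h$ in $[0,H^2]$. Write $f_t=f(x_t,a_t)$. Say that a time $t\ge0$ *crosses at* $u\in[t,t+L)$ if
$$\sum_{i=t}^{u-1}\gamma^{i-t}f_i\le y<\sum_{i=t}^{u}\gamma^{i-t}f_i.$$
Let $w^{f,y}_u$ be the number of times that cross at $u$, divided by $L$. This is a weight rule.

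Run Algorithm 4.1 with all these rules. There are at most $(H/\alpha+1)^{nA+1}$ of them, so $B_1$ remains polynomial.

**An observable substitute for the gap.** Now fix $f(x,a)$ to be $\min_{s:\phi(s)=x}g(s,a)$, rounded down to a multiple of $\alpha$. By (2), $f_t\le g_t\le f_t+2\varepsilon+\alpha$. Let $Y_t=\sum_{j<L}\gamma^jf_{t+j}$. Then
$$Z_t\le Y_t+2\varepsilon H+2h\le Y_t+2\nu-h.\tag{7}$$
Define
$$\Psi(y)=\sum_{t<T}(Y_t-y)_+,\qquad C(y)=\#\{t<T:Y_t>y\}.$$

**Exponential decay.** Work on the event of Lemma 4.2. If $Y_t>y$, then $t$ crosses at exactly one time $u$, and $Y_t-y\le Z_u$. Also, at most $C(y)+L$ times cross before $T+L$. So (6) gives
$$\Psi(y)\le L\sum_{u<T+L}w^{f,y}_uZ_u\le\mu\,C(y)+B_2,\qquad B_2:=L(\mu+JB_1).$$
The bound $\Psi(y)\le\mu C(y)+B_2$ also holds for $y>H^2$, where $\Psi(y)=0$.

Since $hC(y)\le\Psi(y-h)-\Psi(y)$, every positive multiple $y$ of $h$ satisfies
$$\Psi(y)-B_2\le\frac\mu\nu\big(\Psi(y-h)-B_2\big).$$
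We have $\Psi(0)-B_2\le\mu T$ and $\mu/\nu\le e^{-h/\nu}$. Iterating yields
$$\Psi(y)\le\nu Te^{-y/\nu}+B_2.\tag{8}$$

**Counting mistakes.** Let $y$ be the multiple of $h$ in $[(\lambda-3)\nu,\ (\lambda-3)\nu+h)$. If $\ell_t>\lambda\nu$, then (1) and (7) imply
$$\mathbb E[(Y_t-y)_+\mid\mathcal F_t]>\nu.$$
Hence $\mathbb E[N_T(\lambda\nu)]\le\mathbb E[\Psi(y)]/\nu$. Use (8) on the event of Lemma 4.2, and $\Psi(y)\le TH^2$ off it. Since $\nu\ge\max(\mu,\eta)$,
$$\mathbb E[N_T(\lambda\nu)]\le e^{3-\lambda}T+L\big(1+JB_1/\eta\big)+\eta T.\qquad∎$$

Suppose $\lambda\to\infty$ with $\lambda=o(H)$. Let $K$ grow slowly in Theorem 5.1, and let $\eta\to0$ in Theorem 5.2. The best worst-case $\lambda\varepsilon H$-mistake rate is then $e^{-(1+o(1))\lambda}$.

## 6 Delayed $Q$-Learning

I close with the specific algorithm that Abel asks about. Delayed $Q$-learning [14] has a batch size $m$ and a tolerance $\varepsilon_1>0$. It initializes its table to $H$ and acts greedily. For each state-action pair, it collects the targets $r+\gamma\max_{a'}Q(x',a')$ in batches of $m$.

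At the end of a batch, it lowers the entry if the entry exceeds the batch mean by at least $2\varepsilon_1$. If this test fails, and no entry has changed in the meantime, it stops collecting for that pair until some entry changes.

**Theorem 6.1.** *Fix $\gamma$, $m\ge2$ and $\varepsilon_1>0$. Suppose ties are broken by a fixed distribution, such as a fixed order or a uniform choice. There is an MDP with five states, two actions and a $0$-abstraction in which Delayed $Q$-learning, run on abstract states, has loss at least $\gamma H/2$ at all but finitely many steps with probability greater than $1/5$.*

***Proof of Theorem 6.1.*** Three ground states $u_1,u_2,u_3$ share the abstract state $x$. Two more, $y_1$ and $y_2$, are left unmerged. Name the actions so that a tie at $x$ selects action 1 with probability at least $1/2$. The agent starts at $u_1$.

- Action 2 at any $u_j$ pays $1$ and stays in place.
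- Action 1 at $u_j$, for $j\in\{1,2\}$, pays $1$ and moves to $y_j$.
- Either action at $y_j$ pays $0$. It moves to $u_3$ with probability $1/m$, and to $u_{3-j}$ otherwise.
- Action 1 at $u_3$ pays $1-\gamma$ and stays in place.

Here $V^*(u_j)=H$ and $V^*(y_j)=\gamma H$. For all three $j$, we get $Q^*(u_j,2)=H$ and $Q^*(u_j,1)=H-\gamma$. So the abstraction is exact.

Let $k$ be the number of visits to $\{y_1,y_2\}$ before the agent reaches $u_3$. Put $z=(1-1/m)^{m-1}$, which lies in $(1/e,1/2]$. Then
$$\mathbb P(m\le k\le2m-2)=z-z^2>1/5.$$

On this event, visits alternate between $y_1$ and $y_2$, so each is visited at most $m-1$ times. No batch is ever completed there. Every target in the first batch for $(x,1)$ equals $1+\gamma H=H$, and so does every target for $(x,2)$. These tests fail and switch off collection, so no entry of the table ever changes.

After reaching $u_3$, the agent therefore plays action 1 with probability at least $1/2$ forever. That action has gap $\gamma$, and (1) gives $\ell_t\ge\gamma H/2$. ∎

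The size of this MDP does not depend on $m$. Thus no choice of $m\ge2$ based on the problem size, discount, accuracy and confidence restores the PAC-MDP guarantee.

## 7 Conclusion

An approximate $Q^*$ abstraction can always represent a policy with loss $\varepsilon H$ from every state. In the worst case, a PAC-MDP learner must accept $H+1$ times that loss. The horizon dependence of Abel's planning bound is therefore unavoidable for learning, although its constant can be improved to $2-\gamma$. Below that threshold, a learner can make its mistakes exponentially rare but cannot eliminate them.

### 7.1 The Road Ahead

Three questions remain. First, the threshold is exact when the number of actions is unrestricted. For a fixed number of actions, the two bounds differ by a factor of at most $(1-1/A)^{-2}$. Second, the polynomial in Theorem 4.1 is unlikely to be the best possible. Third, the learner of Theorem 5.2 uses exponentially many weight rules. I do not know whether its mistake rate can be achieved in polynomial time.
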